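# A Short Sample Complexity Proof for Feedback-Based Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedback-based tree search is a reinforcement learning (RL) algorithm that alternates between value regression, Monte-Carlo tree search (MCTS), and policy classification. Jiang, Ekwedike, and Liu (2018) stated a sample complexity bound for it. We give a short analysis based on one sublinear operator and one fitting lemma, which serves both regression and classification. The published bound needs a correction: a three-state example shows that it is false as printed, because its value approximation term lacks a factor of 2. We prove the bound with this factor, which is best possible, and with a concentrability constant and sample size requirements that are no larger than the original ones. The same argument yields the printed inequality when the classifier uses a one-sided loss.

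## 1. Introduction

MCTS recommends an action at a single state, and the quality of its recommendation depends on how the leaves of the tree are evaluated. Feedback-based tree search (Jiang et al., 2018) runs MCTS from a batch of states, fits a policy to the results, and uses that policy and its estimated value to evaluate leaves in the next round. Theorem 1 of that paper asserts that, with enough samples, the $K$-th policy satisfies

$$
\|V^*-V^{\pi_K}\|_{1,\nu}\le B_\gamma\bigl[B'_\gamma\,\mathbb D_0+\mathbb D_1^d\bigr]+\gamma^{Kd}\|V^*-V^{\pi_0}\|_\infty+\epsilon \tag{1}
$$

with probability at least $1-\delta$. Here $d$ is the search depth, $B_\gamma$ and $B'_\gamma$ are concentrability constants, and $\mathbb D_0$ and $\mathbb D_1^d$ are the approximation errors of the value and policy classes.

The original argument makes every simulated quantity accurate at every sampled state. It combines a pseudo-dimension bound, two further VC bounds, Hoeffding's inequality, and three union bounds over the sampled states. Much of this can be avoided. If a state and its simulations are treated as one data point, the simulations only need a small *mean* error, and each iteration becomes two instances of the same fitting problem.

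**Main Contributions.** Inequality (1) is false in general, so it cannot be proved as printed. We establish the following.

1. We prove (1) with $2\mathbb D_0$ in place of $\mathbb D_0$, and with a constant $B_{\gamma,d}\le B_\gamma$ in place of $B_\gamma$ (Theorem 1). The proof has two failure events per iteration. Apart from textbook facts about Bellman operators, it cites one uniform law of large numbers, which the original proof also uses. The simulation effort per state no longer depends on $\delta$, $K$, the number of sampled states, or the capacity of the policy class.
2. We prove (1) with no extra factor when the classification loss is replaced by its one-sided version. We also prove it for the unmodified algorithm with depth one and no leaf rollouts (Proposition 1).
3. For the unmodified algorithm, we show that (1) fails for every other choice of depth and rollout length, at every discount factor in $(0,1)$. No constant smaller than 2 repairs it in general (Proposition 2).

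## 2. Related Work

The algorithm, its assumptions, and the form of the bound are due to Jiang et al. (2018). We know of no other proof or correction of their theorem. We keep their plan of bounding a loss at each iteration and then propagating it. The recursion behind that plan comes from classification-based policy iteration (Lazaric et al., 2016), and we only shorten its derivation.

The individual devices that we use are standard. Munos (2007) controls differences of Bellman operators through greedy transition kernels and concentrability coefficients; see also Chen and Jiang (2019). Scherrer et al. (2015) write $\Gamma^m$ for an arbitrary discounted product of $m$ kernels, and our operator is a pointwise maximum version of that shorthand. Treating noisy labels as part of an i.i.d. sample is the viewpoint of Haussler (1992). The behavior of the pseudo-dimension under monotone maps is also classical (Haussler, 1992; Anthony and Bartlett, 1999).

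Several papers analyze neighboring algorithms. Efroni et al. (2018) study policy iteration with multi-step lookahead, and Shah et al. (2019) combine MCTS with nearest neighbor regression. Neither treats the classification loss considered here. A factor of 2 on the evaluation error is familiar from approximate policy iteration (Bertsekas and Tsitsiklis, 1996; Efroni et al., 2018, Theorem 9).

## 3. Problem Formulation

We work with a Markov decision process (MDP) that has a measurable state space $\mathcal S$, rewards $r(s,a)\in[0,R_{\max}]$, transition kernel $p$, and discount factor $\gamma\in[0,1)$. As in the original theorem, there are two actions, $\mathcal A=\{0,1\}$. Let $V_{\max}=R_{\max}/(1-\gamma)$. For a deterministic policy $\pi$, define

$$
(P_\pi V)(s)=\int V(\tilde s)\,p(d\tilde s\mid s,\pi(s)),\qquad
T_\pi V=r(\cdot,\pi(\cdot))+\gamma P_\pi V,\qquad
TV=\max_a T_aV,
$$

where the subscript $a$ denotes the constant policy. These operators are monotone. The value $V^\pi$ is the fixed point of $T_\pi$, the optimal value $V^*$ is the fixed point of $T$, and $0\le V^\pi\le V^*\le V_{\max}$. Iterating $TV^\pi\ge V^\pi$ gives

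$$
T^dV^\pi\ge TV^\pi\ge V^\pi\qquad(d\ge1). \tag{2}
$$

For a distribution $\nu$, we write $\nu(g)=\int g\,d\nu$ and $\|g\|_{1,\nu}=\nu(|g|)$. We also write $x^\pm=\max(\pm x,0)$.

The *pseudo-dimension* of a function class is the largest $m$ for which there are points $z_1,\dots,z_m$ and thresholds $c_1,\dots,c_m$ such that $(\mathbf 1\{g(z_i)>c_i\})_{i\le m}$ takes all $2^m$ values as $g$ ranges over the class. For binary functions it is the VC-dimension. As usual, all functions, suprema, and minimizers are assumed measurable.

## 4. Feedback-Based Tree Search Algorithm

The algorithm uses a policy class $\bar\Pi$ of VC-dimension $d_{\bar\Pi}$ and a class $\bar{\mathcal F}$ of $[0,V_{\max}]$-valued functions of pseudo-dimension $d_{\bar{\mathcal F}}$. It starts from $\pi_0\in\bar\Pi$. Iteration $k$ has two phases.

**VFA Phase.** Draw $N_0$ i.i.d. states from $\rho_0$ and simulate $\pi_k$ from each. The subroutine `Regress` fits a value function approximation (VFA) $V_k$ to the returns.

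**MCTS Phase.** Draw $N_1$ i.i.d. states from $\rho_1$. From each, run $M_1$ iterations of `MCTS` to depth $d\ge1$, scoring leaves with `LeafEval`. The subroutine `Classify` fits $\pi_{k+1}$ to the results.

Each sampled state is simulated with fresh randomness. Section C explains how to allow dependence between states.

## 5. Assumptions

The five assumptions below restate those of Jiang et al. (2018).

**Assumption 1** (`Regress` Subroutine). Let $\hat Y_k(s)$ average the discounted returns of $M_0$ independent rollouts of $\pi_k$ from $s$. The function $V_k$ minimizes the sample mean of $|\hat Y_k(s)-f(s)|$ over $f\in\bar{\mathcal F}$.

**Assumption 2** (`LeafEval` Subroutine). For a rollout length $h\ge0$, leaves are scored by unbiased observations of $J_k=T_{\pi_k}^hV_k$.

**Assumption 3** (`MCTS` Subroutine). There is a function $m(\cdot,\cdot)$ such that, when $M_1\ge m(\eta,\beta)$, the output at any root $s$ satisfies $|\hat U_k(s)-(T^dJ_k)(s)|\le\eta$ with probability at least $1-\beta$.

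**Assumption 4** (`Classify` Subroutine). Let $\hat Q_k(s,a)$ average $r(s,a)+\gamma V_k(\tilde s)$ over $L_1$ independent draws $\tilde s\sim p(\cdot\mid s,a)$. The policy $\pi_{k+1}$ minimizes the sample mean of $|\hat U_k(s)-\hat Q_k(s,\pi(s))|$ over $\pi\in\bar\Pi$.

**Assumption 5** (Concentrability). For $m\ge0$, let $A_m$ and $A'_m$ be the least constants such that

$$
\nu(P_{\mu_1}\cdots P_{\mu_m}g)\le A_m\,\rho_1(g),\qquad
\rho_1(P_{\mu_1}\cdots P_{\mu_m}g)\le A'_m\,\rho_0(g)
$$

for all policies $\mu_1,\dots,\mu_m$ and all bounded $g\ge0$. These constants are finite, and so is $B_\gamma=\sum_{i,j\ge0}\gamma^{i+j}A_{i+j}$.

We also define

$$
B'_\gamma=\gamma A'_1+\gamma^{d+h}A'_{d+h},\qquad
B_{\gamma,d}=\sum_{i,j\ge0}\gamma^{i+jd}A_{i+jd}.
$$

The last series is a subseries of the one defining $B_\gamma$, so $B_{\gamma,d}\le B_\gamma$.

## 6. Sample Complexity Analysis

We state three lemmas and then the theorem. Complete proofs are in Section B. Every error is carried through the MDP by the operator

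$$
\Gamma g=\gamma\max_a P_a\,g,
$$

which is the Bellman operator with the rewards removed. It is monotone, it is countably subadditive on nonnegative functions, and $\gamma P_\pi g\le\Gamma g$ for every $\pi$.

**Lemma 1** (Error Envelope). *Let $V$, $W$, and $g\ge0$ be bounded.*

*(a) If $S$ is a composition of $m$ operators, each equal to $T$ or to some $T_\pi$, then $SV-SW\le\Gamma^m(V-W)^+$. In particular, $|SV-SW|\le\Gamma^m|V-W|$.*

*(b) $\nu(\Gamma^mg)\le\gamma^mA_m\,\rho_1(g)$ and $\rho_1(\Gamma^mg)\le\gamma^mA'_m\,\rho_0(g)$.*

The next lemma handles both phases of the algorithm. For a class $\mathcal G$ of pseudo-dimension $d_{\mathcal G}$, put

$$
n(d_{\mathcal G},t,\delta)=\Bigl(\frac{32V_{\max}}{t}\Bigr)^2\Bigl[2d_{\mathcal G}\log\frac{64eV_{\max}}{t}+\log\frac{16}{\delta}\Bigr]
$$

if $0<t<V_{\max}$, and $n(d_{\mathcal G},t,\delta)=1$ if $t\ge V_{\max}$.

**Lemma 2** (Fitting). *Let $\mathcal G$ be a class of functions from $\mathcal S$ to a set $I\subseteq\mathbb R$. Let $Z$ be a random data point that includes a state $s$. Consider residuals $X_g=\psi(Z,g(s))\in[-V_{\max},V_{\max}]$, where each $\psi(z,\cdot)$ is monotone on $I$, in a direction that may depend on $z$. Let $\phi(x)$ be $|x|$ or $x^+$.*

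*If $\hat g\in\mathcal G$ minimizes the mean of $\phi(X_g)$ over at least $n(d_{\mathcal G},t,\delta)$ independent copies of $Z$, then with probability at least $1-\delta$,*

$$
\mathbf E\,\phi(X_{\hat g})\le\inf_{g\in\mathcal G}\mathbf E\,\phi(X_g)+t,
$$

*where $\mathbf E$ averages over a fresh copy of $Z$.*

Following Jiang et al. (2018), we measure a candidate policy $\pi$ at iteration $k$ by its *true loss*

$$
\ell_{k,\pi}=T^dV^{\pi_k}-T_\pi V^{\pi_k}.
$$

This function is nonnegative by (2).

**Lemma 3** (One Iteration). *Let $\eta>0$ and $\eta_0=\eta/B'_\gamma$. Suppose that*

$$
\begin{aligned}
N_0&\ge n(d_{\bar{\mathcal F}},\eta_0,\delta/2), &\qquad M_0&\ge(V_{\max}/\eta_0)^2,\\
N_1&\ge n(d_{\bar\Pi},\eta,\delta/2), & L_1&\ge(V_{\max}/\eta)^2,
\end{aligned}
$$

*and that $M_1\ge m(\eta,\beta)$ for some $\beta\le\eta/V_{\max}$. Then with probability at least $1-\delta$,*

$$
\rho_1(\ell_{k,\pi_{k+1}})\le 2B'_\gamma\inf_{f\in\bar{\mathcal F}}\|f-V^{\pi_k}\|_{1,\rho_0}+\inf_{\pi\in\bar\Pi}\rho_1(\ell_{k,\pi})+13\eta.
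$$

If $\gamma=0$, then $B'_\gamma=0$, the regression plays no role, and the conditions on $N_0$ and $M_0$ are dropped. The two infima are at most

$$
\mathbb D_0=\sup_{\pi\in\bar\Pi}\inf_{f\in\bar{\mathcal F}}\|f-V^\pi\|_{1,\rho_0}
\quad\text{and}\quad
\mathbb D_1^d=\sup_{\pi\in\bar\Pi}\inf_{\pi'\in\bar\Pi}\|T^dV^\pi-T_{\pi'}V^\pi\|_{1,\rho_1},
$$

which are the approximation errors in (1).

**Theorem 1.** *Let $K\ge1$, $\epsilon>0$, and $\delta\in(0,1)$. Under Assumptions 1–5, suppose the conditions of Lemma 3 hold with $\eta=\epsilon/(13B_\gamma)$ and with $\delta/K$ in place of $\delta$. Then with probability at least $1-\delta$,*

$$
\|V^*-V^{\pi_K}\|_{1,\nu}\le B_{\gamma,d}\bigl[2B'_\gamma\,\mathbb D_0+\mathbb D_1^d\bigr]+\gamma^{Kd}\|V^*-V^{\pi_0}\|_\infty+\epsilon. \tag{3}
$$

Section C verifies that the original sample size requirements imply these conditions.

The factor 2 arises because the error in $V_k$ distorts both the loss of the chosen policy and the loss of the best policy. The original proof omits the second distortion. At equation (B.11) of its supplement, the preceding estimates lead to $\|T^dJ_k-T_{\tilde\pi}V_k\|_{1,\rho_1}$ for the best policy $\tilde\pi$, but the true loss of $\tilde\pi$ is written in its place. In two cases the factor can be removed.

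**Proposition 1** (Recovering the Printed Constant). *Suppose that either*

*(a) `Classify` minimizes the sample mean of $(\hat U_k(s)-\hat Q_k(s,\pi(s)))^+$, or*

*(b) the algorithm is unmodified and $(d,h)=(1,0)$.*

*Then Theorem 1 holds with $B'_\gamma$ in place of $2B'_\gamma$. In particular, (1) holds.*

**Search Depth.** A deep search can also pay for the factor 2. Suppose that $A_m$ is nondecreasing in $m$. Grouping the index $j$ in $B_\gamma$ by its residue modulo $d$ gives

$$
B_\gamma\ge(1+\gamma+\dots+\gamma^{d-1})\,B_{\gamma,d}.
$$

Hence (3) implies (1) for the unmodified algorithm whenever this geometric sum is at least 2, for example when $d=7$ and $\gamma\ge0.51$. For arbitrary $A_m$, (3) implies (1) when $\mathbb D_0=0$.

## 7. Case Study: A Three-State Counterexample

The absolute loss penalizes an action whose estimated value exceeds the search value. An optimistic $V_k$ can therefore lead `Classify` to prefer the worse action.

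**Proposition 2** (Necessity of the Factor 2). *Let $\gamma\in(0,1)$, $d+h\ge2$, and $1\le c<2/(1+\gamma^{d+h-1})$. There is an instance satisfying Assumptions 1–5, together with $\epsilon,q>0$, such that for all $K\ge1$ and all sample sizes,*

$$
\|V^*-V^{\pi_K}\|_{1,\nu}>B_\gamma\bigl[cB'_\gamma\,\mathbb D_0+\mathbb D_1^d\bigr]+\gamma^{Kd}\|V^*-V^{\pi_0}\|_\infty+\epsilon
$$

*with probability at least $1-(1-q)^{N_1}$.*

The choice $c=1$ is always permitted and refutes (1). Every $c\in[1,2)$ is permitted once $d+h$ is large. The rest of this section proves the proposition.

**MDP Description.** Choose $\theta$ with $c(\gamma+\gamma^{d+h})<\theta<2\gamma$. There are three states, and both actions move along

$$
\sigma_1\to\sigma_2\to\sigma_3\to\sigma_3.
$$

The only nonzero reward is $r(\sigma_1,1)=\theta$, and we take $R_{\max}=2$. For a continuous state space, replace each state by an interval carrying the uniform distribution.

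**Setup.** Let $\bar\Pi$ consist of the two constant policies, and start from the optimal policy $\pi_0\equiv1$. Let $\bar{\mathcal F}$ contain only the indicator of $\sigma_2$. Let the search be exact, and let $\nu$ be concentrated on $\sigma_1$. For $0<q\le1/4$, put

$$
\rho_1=(q,\ \tfrac12,\ \tfrac12-q),\qquad \rho_0=(q^2,\ q,\ 1-q-q^2).
$$

**Results.** Since $d+h\ge2$, the search evaluates $V_k$ only at $\sigma_3$, where it vanishes. Therefore

$$
\hat U_k(\sigma_1)=\theta,\qquad \hat Q_k(\sigma_1,1)=\theta+\gamma,\qquad \hat Q_k(\sigma_1,0)=\gamma.
$$

At $\sigma_1$, action 1 has loss $\gamma$ and action 0 has loss $|\theta-\gamma|<\gamma$. Both losses vanish at the other states. So $\pi_K\equiv0$ whenever the last batch contains $\sigma_1$, which happens with probability $1-(1-q)^{N_1}$. On this event, $\|V^*-V^{\pi_K}\|_{1,\nu}=\theta$.

We now evaluate the right-hand side. The term involving $\pi_0$ is zero. Both policies satisfy $T^dV^\pi=V^*=T_1V^\pi$, so $\mathbb D_1^d=0$. Their values are $(0,0,0)$ and $(\theta,0,0)$, so $\mathbb D_0=q+\theta q^2$. The concentrability coefficients are

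$$
A_0=A'_0=\frac1q,\qquad A_1=2,\qquad A'_1=\frac{1-q}{1-q-q^2},
$$

$$
A_m=\frac1{1/2-q},\qquad A'_m=\frac1{1-q-q^2}\qquad(m\ge2).
$$

As $q\to0$, we have $B_\gamma=1/q+O(1)$ and $B'_\gamma\to\gamma+\gamma^{d+h}$. Thus

$$
cB_\gamma B'_\gamma\mathbb D_0\to c(\gamma+\gamma^{d+h})<\theta,
$$

and small enough $q$ and $\epsilon$ give the claim. ∎

For a numerical instance, take $\gamma=1/2$, $d=h=1$, $\theta=0.9$, and $q=0.01$. The suboptimality is $0.9$, while the right-hand side of (1) is below $0.81+\epsilon$.

## 8. Conclusion & Future Work

The sample complexity of feedback-based tree search follows from an envelope for Bellman errors and two uses of one fitting lemma. The absolute classification loss costs a factor of 2 on the value approximation error, and the one-sided loss does not. It would be useful to learn whether this difference matters in practice. Another question concerns $\mathbb D_1^d$, which is nondecreasing in $d$ and need not vanish for $d\ge2$ even when $\bar\Pi$ contains every policy. A loss built from the search values of individual actions might avoid this effect.

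---

# Supplementary Material

## A. Outline

Sections B.1–B.4 contain the whole proof of Theorem 1, and Section B.5 proves Proposition 1. Section C compares our sample sizes with the original ones. We use the following published inequality.

**Uniform law** (Haussler, 1992, Section 4, Corollary 2). *Consider a class of $[0,B]$-valued functions with pseudo-dimension at most $D$, where $1\le D<\infty$. Let $0<u\le B$ and $a=32eB/u$. On $N$ i.i.d. points, the probability that some function's sample mean differs from its expectation by more than $u$ is at most*

$$
8\,(a\log a)^D\exp\bigl(-u^2N/(64B^2)\bigr).
$$

## B. Proofs

### B.1 Proof of Lemma 1

(a) For $m=1$, we have $SV-SW\le\Gamma(V-W)$, because the rewards cancel and a difference of maxima is at most the maximum of the differences. Induction and the monotonicity of $\Gamma$ give the first claim. Exchanging $V$ and $W$ gives the second.

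(b) Let $\mu_j(s)$ be an action maximizing $(P_a\Gamma^{j-1}g)(s)$. Then $\Gamma^mg=\gamma^mP_{\mu_m}\cdots P_{\mu_1}g$, and Assumption 5 applies. ∎

### B.2 Proof of Lemma 2

The claim is trivial if $t\ge V_{\max}$. It is also trivial if $d_{\mathcal G}=0$, since $\mathcal G$ is then a single function. Assume neither holds.

The class $\{X_g^+\}$ has pseudo-dimension at most $d_{\mathcal G}$. Indeed, suppose that $2^m$ of its members realize all patterns at points $z_1,\dots,z_m$, with states $s_i$ and thresholds $c_i$. Among these finitely many members, monotonicity places the values $g(s_i)$ with $X_g^+(z_i)>c_i$ strictly on one side of the remaining values. With a threshold between the two groups, $\mathcal G$ realizes all patterns at $s_1,\dots,s_m$. The same reasoning applies to $\{X_g^-\}$.

Apply the uniform law to both classes with $B=V_{\max}$ and $u=t/4$. Since $a\log a\le(a/2)^2$ for $a\ge32e$, each application fails with probability at most $\delta/2$. If neither fails, the sample mean of $\phi(X_g)$ is within $t/2$ of its expectation for every $g$. A minimizer of the sample mean is then within $t$ of the infimum. ∎

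### B.3 Proof of Lemma 3

Write $w=V_k-V^{\pi_k}$. By Cauchy–Schwarz, an average of $M$ i.i.d. variables in $[0,V_{\max}]$ has mean absolute error at most $V_{\max}/\sqrt M$.

*Regression.* Condition on $\pi_k$. Take $Z=(s,\hat Y_k(s))$ with $s\sim\rho_0$, and let $X_f=\hat Y_k(s)-f(s)$. By the choice of $M_0$, the quantity $\mathbf E|X_f|$ is within $\eta_0$ of $\|f-V^{\pi_k}\|_{1,\rho_0}$ for every $f$. Lemma 2 therefore gives, with probability at least $1-\delta/2$,

$$
\|w\|_{1,\rho_0}\le\inf_{f\in\bar{\mathcal F}}\|f-V^{\pi_k}\|_{1,\rho_0}+3\eta_0. \tag{4}
$$

*Classification.* Condition on $\pi_k$ and $V_k$. We may clip $\hat U_k$ to $[0,V_{\max}]$. This does not increase its error. Because $\hat Q_k\in[0,V_{\max}]$, it also changes the objective only by a term independent of $\pi$. Take $Z=(s,\hat U_k(s),\hat Q_k(s,0),\hat Q_k(s,1))$ with $s\sim\rho_1$, and put

$$
X_\pi=\hat U_k(s)-\hat Q_k(s,\pi(s)),\qquad x_\pi=T^dJ_k-T_\pi V_k.
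$$

The choices of $M_1$ and $L_1$ give $\mathbf E|X_\pi-x_\pi(s)|\le(\eta+\beta V_{\max})+\eta\le3\eta$ for every $\pi$. Every function on $\{0,1\}$ is monotone, so Lemma 2 applies. With probability at least $1-\delta/2$,

$$
\rho_1(|x_{\pi_{k+1}}|)\le\inf_{\pi\in\bar\Pi}\rho_1(|x_\pi|)+7\eta. \tag{5}
$$

*Comparison.* Since $J_k=T^h_{\pi_k}V_k$ and $V^{\pi_k}=T^h_{\pi_k}V^{\pi_k}$, Lemma 1 shows that every $\pi$ satisfies

$$
\rho_1(|x_\pi-\ell_{k,\pi}|)\le\rho_1\bigl(\Gamma^{d+h}|w|+\Gamma|w|\bigr)\le B'_\gamma\|w\|_{1,\rho_0}.
$$

Using this on both sides of (5) yields

$$
\rho_1(\ell_{k,\pi_{k+1}})\le\inf_{\pi\in\bar\Pi}\rho_1(\ell_{k,\pi})+2B'_\gamma\|w\|_{1,\rho_0}+7\eta. \tag{6}
$$

Substituting (4) and $B'_\gamma\eta_0=\eta$ completes the proof. ∎

### B.4 Proof of Theorem 1

Let $g_k=\ell_{k,\pi_{k+1}}\ge0$ and $\Delta_k=V^*-V^{\pi_k}\ge0$. By Lemma 3 and a union bound, with probability at least $1-\delta$,

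$$
\rho_1(g_k)\le\lambda:=2B'_\gamma\mathbb D_0+\mathbb D_1^d+13\eta\qquad\text{for all }k<K.
$$

Fix $k$, and write $\pi=\pi_{k+1}$ and $W=T^dV^{\pi_k}$. Since $V^{\pi_k}\le W$ by (2),

$$
W-V^\pi=g_k+\gamma P_\pi(V^{\pi_k}-V^\pi)\le g_k+\gamma P_\pi(W-V^\pi).
$$

Iterating gives $W-V^\pi\le\sum_{i\ge0}\Gamma^ig_k$. Lemma 1(a) and $V^*=T^dV^*$ give $V^*-W\le\Gamma^d\Delta_k$. Adding the two bounds, we obtain

$$
\Delta_{k+1}\le\Gamma^d\Delta_k+\sum_{i\ge0}\Gamma^ig_k.
$$

Because $\Gamma$ is monotone and subadditive, this unrolls to

$$
\Delta_K\le\Gamma^{Kd}\Delta_0+\sum_{j=0}^{K-1}\sum_{i\ge0}\Gamma^{i+jd}g_{K-1-j}.
$$

The first term is at most $\gamma^{Kd}\|\Delta_0\|_\infty$. By Lemma 1(b), the $\nu$-integral of the double sum is at most $B_{\gamma,d}\lambda$. Finally, $13\eta B_{\gamma,d}\le\epsilon$. ∎

### B.5 Proof of Proposition 1

In both cases, (5) holds with positive parts in place of absolute values. In case (a), this follows from the classification step of Section B.3 with $\phi(x)=x^+$; clipping again changes the objective only by a term independent of $\pi$. In case (b), it follows from $x_\pi=TV_k-T_\pi V_k\ge0$.

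Put $u=\Gamma^{d+h}w^++\Gamma w^-$ and $v=\Gamma^{d+h}w^-+\Gamma w^+$. Lemma 1(a) gives $-v\le x_\pi-\ell_{k,\pi}\le u$. Since $\ell_{k,\pi}+u\ge0$, we have

$$
\ell_{k,\pi}-v\le x_\pi^+\le\ell_{k,\pi}+u\qquad\text{for every }\pi.
$$

Consequently,

$$
\rho_1(\ell_{k,\pi_{k+1}})\le\inf_{\pi\in\bar\Pi}\rho_1(\ell_{k,\pi})+\rho_1(u+v)+7\eta.
$$

By Lemma 1(b), $\rho_1(u+v)\le B'_\gamma\,\rho_0(w^++w^-)=B'_\gamma\|w\|_{1,\rho_0}$. This is (6) without the factor 2, and the rest of the proof is unchanged. ∎

## C. Sample Size Details

Let $\epsilon'=\epsilon/B_\gamma=13\eta$ and $\delta'=\delta/K$. We may assume $\eta<V_{\max}$, since otherwise $\epsilon>V_{\max}$ and (3) is trivial.

**VFA Phase.** Jiang et al. (2018) take $N_0$ of order

$$
(V_{\max}B'_\gamma/\epsilon')^2\bigl[\log(1/\delta')+d_{\bar{\mathcal F}}\log(V_{\max}B'_\gamma/\epsilon')\bigr],
$$

which is the order of $n(d_{\bar{\mathcal F}},\eta_0,\delta'/2)$. They take $M_0$ of order $(V_{\max}B'_\gamma/\epsilon')^2\log(N_0/\delta')$, which exceeds our requirement by the logarithm.

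**MCTS Phase.** For unspecified constants $C_1,\dots,C_4$, they require

$$
\begin{aligned}
N_1&\ge C_1(V_{\max}/\epsilon')^2\bigl[\log(C_2/\delta')+d_{\bar\Pi}\log(eN_1/d_{\bar\Pi})\bigr],\\
L_1&\ge C_1(V_{\max}/\epsilon')^2\bigl[\log(C_2N_1/\delta')+d_{\bar\Pi}\log(eL_1/d_{\bar\Pi})\bigr],\\
M_1&\ge m(C_3\epsilon',\,C_4\delta'/N_1).
\end{aligned}
$$

As always with this form of the VC bound, $N_1,L_1\ge d_{\bar\Pi}$ is understood. Choose $C_1=(832e)^2$, $C_2=32$, $C_3=1/13$, and $C_4=1$, and let $b=64eV_{\max}/\eta$. Then $C_1(V_{\max}/\epsilon')^2=b^2$, and both brackets are at least $\max(1,d_{\bar\Pi})$. Our three conditions follow:

- We have $L_1\ge b^2\ge(V_{\max}/\eta)^2$.
- We have $N_1\ge b^2d_{\bar\Pi}$. Substituting this into the first bracket gives $N_1\ge b^2[\log(32/\delta')+2d_{\bar\Pi}\log b]\ge n(d_{\bar\Pi},\eta,\delta'/2)$.
- We have $M_1\ge m(\eta,\beta)$ with $\beta=\delta'/N_1\le b^{-2}\le\eta/V_{\max}$.

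**Dependent Simulations.** With the original, larger sample sizes, simulations at different states may share randomness. Hoeffding's inequality, Assumption 3, and a union bound then place every $\hat Y_k$ within $\eta_0$ of its target, and every $\hat U_k$ and $\hat Q_k$ within $\eta$ of its target, except with probability $O(\delta')$. The two empirical objectives are thus uniformly within $\eta_0$ and $2\eta$ of their noiseless versions. The uniform estimate of Section B.2, applied to the noiseless data, gives (4) and (5) again. The extra failure probability is absorbed by adjusting the absolute constants.
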